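# Unique Hard Attention: A Tale of Many Tiebreakers

Claude

*Autonomous unpublished manuscript*

> *"Chance, left to break the ties, was so far like the leftmost rule that no language could tell them apart."* (after Dickens)

**Abstract.** Jerad et al. (2025) proved that future-masked unique hard attention transformers with leftmost tiebreaking recognize exactly the languages of the temporal logic $\mathbf{LTL}[\Diamond^-]$. We prove the same equivalence for every *stable* tiebreaking rule, deterministic or randomized, under bounded error. A rule is stable if the effect of one more tie on its choice tends to zero as ties accumulate. Leftmost and uniformly random tiebreaking are both stable. The upper bound also covers exact soft attention followed by stochastic rounding. For deterministic rules we prove the converse and find every subclass of the star-free languages that a rule can yield. These classes form an infinite lattice ordered by divisibility, with leftmost tiebreaking at the bottom and rightmost at the top. Finally, when attention may look in both directions, uniformly random tiebreaking yields exactly two-variable first-order logic.

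## 1 Introduction

A **unique hard attention transformer** (UHAT) lets each query read one position of maximal score, so it needs a rule for breaking ties. Two rules are understood. With strict future masking and no positional encodings, the rightmost rule yields all of linear temporal logic, $\mathbf{LTL}$ (Yang et al., 2024). The leftmost rule yields the smaller fragment $\mathbf{LTL}[\Diamond^-]$ (Jerad et al., 2025). Later work has shortened the translations (Bergsträßer et al., 2025) and varied the attention window and the arithmetic (Li and Cotterell, 2026; Nowak et al., 2026); see App. A. To our knowledge, no characterization is known for any other rule, including the natural one of choosing a tie at random.

We identify the property of the leftmost rule that accounts for its expressivity, and we prove Jerad et al.'s theorem for every rule with that property (Thm. 4). Their proofs do not extend to random rules, because a random head depends on unbounded counts and has no finite-state description. We instead bound how much deleting a symbol can change the acceptance probability. We then classify the deterministic rules (Thm. 7) and treat uniform tiebreaking with attention in both directions (Thm. 8).

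## 2 Transformer Idealization

We keep the idealization of Jerad et al. and vary how ties are broken.

**Finite precision.** The representations passed between layers come from a finite set. Scores and sampling probabilities may be arbitrary reals.

**No positional encodings.** The tiebreaking rule also has no access to absolute positions. It sees only how many positions are tied and in which order.

**Strict future masking.** A position attends to strictly earlier positions, except in §7.2.

**Bounded error.** A randomized model must separate members from non-members by some positive gap in acceptance probability. The gap may be arbitrarily small but must not depend on the input.

| Tiebreaking | Masks | Languages | Note |
|---|---|---|---|
| rightmost | future | $\mathbf{LTL}$ | Yang et al. (2024) |
| leftmost | future | $\mathbf{LTL}[\Diamond^-]$ | Jerad et al. (2025) |
| any stable rule, e.g., uniform | future | $\mathbf{LTL}[\Diamond^-]$ | Thm. 4 |
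| eventually $c$-th from the right | future | $\mathbf{LTL}[\Diamond^-,\mathsf{Last}_c]$ | Thm. 7 |
| any other deterministic rule | future | not all star-free | Thm. 7 |
| uniform | future, past, none | $\mathbf{LTL}[\Diamond^-,\Diamond^+]$ | Thm. 8 |

*Table 1: Expressivity of UHATs by tiebreaking rule.*

## 3 The First of Ties, the Last of Ties

This section describes the results informally.

### 3.1 Separation

Number the tied positions $1,\dots,m$ from the left, and let one more tie arrive. The leftmost rule never changes its choice. The rightmost rule always does. The uniform rule needs to change its choice only with probability $1/(m+1)$.

Still, a uniform head does things that a leftmost head cannot. It can accept with probability equal to the frequency of $a$ in the input, which exceeds $1/2$ exactly on the non-regular language MAJORITY. A later layer can also ask whether *any* earlier position drew a given key, and so amplify events of vanishing probability. We show that neither ability helps once a gap is required.

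**Theorem 1 (Informal).** *Every rule that becomes insensitive to one more tie is exactly as expressive as the leftmost rule.*

### 3.2 Characterizations

Choosing the second tie from the left is as expressive as choosing the first. The right side behaves differently. On $aabbaabb\cdots$, a model that chooses the second tie from the right eventually treats both positions of each pair alike. At no depth can it tell whether its input ends in $a$.

**Theorem 2 (Informal).** *The $c$-th tie from the right can simulate the $d$-th from the right if and only if $c$ divides $d$. Every deterministic rule that does not settle on a fixed offset from one side leaves the star-free languages.*

### 3.3 Implications

Jerad et al. propose leftmost UHATs as a proxy for soft attention, based on the characterization of Li and Cotterell (2025). Nowak et al. (2026) show that this characterization depends on how floating-point sums are evaluated. Our results support the class $\mathbf{LTL}[\Diamond^-]$ without appeal to underflow. It remains an upper bound when softmax is computed exactly and then either sampled from or stochastically rounded (Cor. 5).

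## 4 Linear Temporal Logic

Let $w=w_1\cdots w_T\in\Sigma^*$. Formulas are Boolean combinations of the following, evaluated at a position $t\in\{1,\dots,T+1\}$.

- $\pi_a$ holds if $t\le T$ and $w_t=a$.
- $\Diamond^-\psi$ holds if $\psi$ holds at some $t'<t$.
- $\Diamond^+\psi$ holds if $\psi$ holds at some $t'$ with $t<t'\le T$.
- $\mathsf{Last}_c(\psi,\chi)$, for $c\ge1$, holds if at least $c$ positions before $t$ satisfy $\psi$ and the $c$-th most recent of them satisfies $\chi$.

A formula defines the set of strings on which it holds at $T+1$. We list the permitted operators in brackets and identify a logic with its class of languages. The strict *since* operator $\psi\,\mathbf S\,\chi$ equals $\mathsf{Last}_1(\neg\psi\vee\chi,\chi)$, and $\mathsf{Last}_1(\psi,\chi)$ equals $\neg\psi\,\mathbf S\,(\psi\wedge\chi)$. Hence $\mathbf{LTL}[\Diamond^-,\mathsf{Last}_1]$ is all of $\mathbf{LTL}$. App. B lists the classical facts we use.

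## 5 Tiebreaking Rules and Stable Layers

We use a randomized version of the normal form of Jerad et al. Write $d_{\rm TV}$ for total variation distance.

A **layer** over a finite set $\Gamma$ is a map $\lambda$ that assigns to each context $x\in\Gamma^*$ and query $q\in\Gamma$ a distribution $\lambda(x,q)$ on a fixed finite set. On input $x_1\cdots x_n$, it draws $y_t\sim\lambda(x_{<t},x_t)$ independently for each $t$. The new representation at $t$ is $(x_t,y_t)$.

A **transformer** applies $L\ge1$ layers to $w\,\mathrm{EOS}$. It accepts if the final representation of EOS lies in a fixed set. Let $p(w)$ be the acceptance probability. The transformer **recognizes** $\mathbb L$ with **gap** $g>0$ if, for some $\theta$, we have $p\ge\theta+g$ on $\mathbb L$ and $p\le\theta$ outside $\mathbb L$.

Each representation contains its predecessors from earlier layers. Position-wise networks can therefore be absorbed into later layers, and parallel heads can be run in sequence.

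**Rules.** A **tiebreaking rule** is a sequence $\mu=(\mu_m)_{m\ge1}$, where $\mu_m$ is a distribution on $\{1,\dots,m\}$. A **$\mu$-layer** is given by a function $\mathrm{score}\colon\Gamma\times\Gamma\to\mathbb R$. Let $z_1\cdots z_m$ be the subsequence of the context formed by its entries of maximal score against $q$. The layer returns $z_i$ with $i\sim\mu_m$, or $\bot$ if the context is empty.

A **$\mu$-UHAT** consists of $\mu$-layers, and $\mathcal C(\mu)$ is the class of languages that $\mu$-UHATs recognize. We write a deterministic rule as a function $f$ with $1\le f(m)\le m$. Leftmost is $f(m)=1$ and rightmost is $f(m)=m$.

**Stable rules.** A rule is **stable** if
$$d_{\rm TV}(\mu_m,\mu_{m+1})\to0\qquad(m\to\infty),$$
where both are viewed as distributions on the positive integers.

A deterministic rule is stable exactly when it is eventually constant. A rule with $\mu_m(i)\propto c_i>0$ is stable exactly when $c_m/(c_1+\dots+c_m)\to0$. This includes the **uniform** rule $c_i=1$. It also includes $c_i=e^{\sqrt i}$, which puts most of its mass on the last $O(\sqrt m)$ ties.

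**Stable layers.** A layer is **stable** if for all $k\ge0$ and $\varepsilon>0$ there is $K\ge1$ such that
$$d_{\rm TV}\big(\lambda(x\alpha y,q),\ \lambda(xy,q)\big)\le\varepsilon$$
for all $q$, whenever $|y|\le k$ and the symbol $\alpha$ occurs at least $K$ times in $x$.

**Smooth layers.** Fix a score function and weights $\omega(q,\gamma)>0$. For nonempty $x$, let $\nu(x,q)$ be the distribution on the symbols of maximal score in $x$ that gives $\gamma$ mass proportional to $\omega(q,\gamma)$ times its number of occurrences. A layer is **smooth** if $\lambda(x,q)=R_q(\nu(x,q))$ for nonempty $x$, where each $R_q$ is continuous. Constant weights give the attention distribution of average hard attention. A constant score with exponential weights gives that of softmax.

**Lemma 3.** *If $\mu$ is stable, every $\mu$-layer is stable. Every smooth layer is stable.*

## 6 Stable Tiebreaking Is Equivalent to $\mathbf{LTL}[\Diamond^-]$

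Lemma 3 and the results of this section are proved in App. C.

**Theorem 4.**

1. *Every language recognized by a transformer whose layers are all stable is in $\mathbf{LTL}[\Diamond^-]$.*
2. *For every rule $\mu$, every language in $\mathbf{LTL}[\Diamond^-]$ is recognized without error by a $\mu$-UHAT.*

*In particular, $\mathcal C(\mu)=\mathbf{LTL}[\Diamond^-]$ for every stable rule $\mu$.*

The main theorem of Jerad et al. is the case $f(m)=1$. Part 1 allows different layers to use different rules and different kinds of attention.

**Stochastic rounding** to a finite grid containing $0$ and $1$ first clips a number to the range of the grid. It then moves it at random to an adjacent grid point, preserving the mean.

**Corollary 5.** *Transformers that compute average hard attention exactly and round each layer's output stochastically recognize exactly $\mathbf{LTL}[\Diamond^-]$. The class is unchanged if we also allow exact softmax attention with stochastic rounding, and heads that sample a position from the softmax distribution.*

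With rounding to the nearest grid point, a single averaging layer already recognizes MAJORITY.

Stability also has an exact description in terms of the model's behavior. Call $t$ a **$g$-jump** of $w$ if $|p(w_{\le t})-p(w_{<t})|\ge g$.

**Proposition 6.** *A rule $\mu$ is stable if and only if, for every $\mu$-UHAT and every $g>0$, the number of $g$-jumps is bounded over all strings.*

## 7 Unstable Rules and Other Masks

### 7.1 Describing Deterministic Rules

Put $\mathcal C_0=\mathbf{LTL}[\Diamond^-]$ and $\mathcal C_c=\mathbf{LTL}[\Diamond^-,\mathsf{Last}_c]$ for $c\ge1$. The **signed offset** of $f$ is $\sigma(m)=f(m)$ if $f(m)\le m/2$, and $\sigma(m)=f(m)-m-1$ otherwise.

**Theorem 7.** *Let $f$ be a deterministic rule.*

1. *If $f$ is eventually constant, then $\mathcal C(f)=\mathcal C_0$.*
2. *If $f(m)=m+1-c$ for all large $m$, then $\mathcal C(f)=\mathcal C_c$.*
3. *In every other case, $\mathcal C(f)$ contains a language that is not star-free.*
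4. *All languages in $\mathcal C(f)$ are regular if and only if $\sigma$ is eventually periodic.*
5. *For $c,d\ge0$, we have $\mathcal C_d\subseteq\mathcal C_c$ if and only if $d$ is a multiple of $c$.*

The proof is in App. D. It follows that a deterministic rule yields $\mathbf{LTL}[\Diamond^-]$ if and only if it is stable. It yields $\mathbf{LTL}$ if and only if it is eventually the rightmost rule.

### 7.2 Describing Bidirectional Attention

In a **bidirectional** UHAT, each layer has one of three masks. The context of position $t$ consists of the earlier positions, the later positions, or all positions of $w\,\mathrm{EOS}$.

**Theorem 8.** *Bidirectional UHATs with uniform tiebreaking recognize exactly $\mathbf{LTL}[\Diamond^-,\Diamond^+]$, that is, the languages of $\mathbf{FO}^2[<]$.*

Stability alone is not enough here.

**Proposition 9.** *There is a stable rule with which a bidirectional UHAT recognizes the strings of odd length.*

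Both are proved in App. E.

## 8 Discussion and Conclusion

The class $\mathbf{LTL}[\Diamond^-]$ is available under every tiebreaking rule, and no stable rule goes beyond it.

**Derandomization.** By Thm. 4 and Jerad et al.'s theorem, a bounded-error transformer with stable layers can be replaced by a leftmost UHAT that makes no errors.

**Abilities and limitations.** No such transformer recognizes $\{a,b\}^*a$, PARITY or MAJORITY with any positive gap. This holds even under a strong preference for recent ties, such as $\mu_m(i)\propto e^{\sqrt i}$.

**An asymmetry.** The characterization of leftmost attention survives every fixed shift of the rule and a great deal of noise. The characterization of rightmost attention fails after a shift by one tie.

## Limitations

We do not classify unstable *randomized* rules. Prop. 6 shows that they produce unboundedly many jumps, but not that they recognize more languages. Our upper bounds require a gap on all strings, so they say nothing about promise problems or average-case accuracy. We assume independent draws across positions and layers, and we do not study learning.

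## A Related Work

**Unique hard attention.** Jerad et al. (2025) observe that a leftmost layer is unaffected by repeated occurrences of a symbol in its context. Stable layers relax that invariance. Our translations between formulas and layers follow theirs and those of Yang et al. (2024). Bergsträßer et al. (2025) reduce the cost of these translations to a single exponential. Cotterell et al. (2023) mention random tiebreaking as an option when defining unique hard attention.

**Soft attention.** Li and Cotterell (2025) obtain $\mathbf{LTL}[\Diamond^-]$ for fixed-precision soft attention, and Li and Cotterell (2026) add local attention. Nowak et al. (2026) lift algebraic properties of heads to whole transformers, for deterministic heads with finite memory. Thm. 4 assumes neither determinism nor finite memory. Yang et al. (2025) relate transformers with unrounded attention and deterministically rounded activations to the counting logic C-RASP. Hahn (2020) bounds the influence of one symbol under soft attention. In our model one symbol can have full influence, so we must bound how many symbols do.

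**Noisy recognizers.** Recognition with a gap is Rabin's (1963) isolated cut point. His regularity theorem concerns finite-state machines and does not apply here. Maass and Orponen (1998) and Maass and Sontag (1998) prove regularity results for noisy recurrent networks.

**Techniques.** Deducing regularity from a deletion property goes back to Ehrenfeucht et al. (1981). The invariant in App. E is a conditional form of the spread condition from probabilistic combinatorics (e.g., Frankston et al., 2021).

## B Background

A DFA is **partially ordered** if no two distinct states are reachable from each other. A suffix $v$ **distinguishes** $u$ and $u'$ if exactly one of $uv$ and $u'v$ is in the language. We use the following facts.

- **(B1)** A language is regular if there is a bound $B$ such that any two distinguishable strings are distinguished by a suffix of length at most $B$. This follows from the Myhill–Nerode theorem.
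- **(B2)** A regular language is in $\mathbf{LTL}[\Diamond^-]$ if and only if its minimal DFA is partially ordered (Brzozowski and Fich, 1980; Li and Cotterell, 2025).
- **(B3)** $\mathbf{LTL}$ and its *since* fragment both define exactly the star-free languages (Kamp, 1968; McNaughton and Papert, 1971; Gabbay et al., 1980). These are the regular languages whose syntactic monoid satisfies $x^N=x^{N+1}$ for some $N$ (Schützenberger, 1965).
- **(B4)** $\mathbf{LTL}[\Diamond^-,\Diamond^+]$ and $\mathbf{FO}^2[<]$ both define exactly the regular languages whose syntactic monoid satisfies $(xyz)^\omega y(xyz)^\omega=(xyz)^\omega$. Here $x^\omega$ is the idempotent power of $x$ (Thérien and Wilke, 1998; Etessami et al., 2002).
- **(B5)** A sequence in $\ell^1$ that tends to zero weakly also tends to zero in norm (Schur, 1921).

Throughout the proofs, $L$ is the number of layers and $G$ bounds the number of possible representations at any layer, including the input.

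## C Proofs for Stable Tiebreaking

### C.1 Stable Layers

*Proof of Lemma 3.* Let $\alpha$ occur at least $K\ge1$ times in $x$, and let $|y|\le k$. The contexts $x\alpha y$ and $xy$ contain the same symbols, so the same symbols have maximal score. If $\alpha$ is not among them, the two output distributions are equal, for both kinds of layer. Assume that it is.

For a $\mu$-layer, the two lists of ties are $x'\alpha y'$ and $x'y'$, with $n=|x'|\ge K$ and $|y'|\le k$. By the triangle inequality, each output distribution is within $\sum_{m=n}^{n+k}d_{\rm TV}(\mu_m,\mu_{m+1})$ of the law of $x'_i$ for $i\sim\mu_n$. Their distance is therefore at most
$$2(k+1)\sup_{m\ge K}d_{\rm TV}(\mu_m,\mu_{m+1}),$$
which tends to zero as $K\to\infty$.

For a smooth layer, the deleted occurrence carries at most a $1/(K+1)$ fraction of the total weight. So $\nu(x\alpha y,q)$ and $\nu(xy,q)$ are within distance $1/(K+1)$. The finitely many maps $R_q$ are uniformly continuous on the simplex, which gives stability. ∎

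### C.2 Deleting a Symbol Near the End

The **rank** of a position in a run is the number of earlier positions with the same final representation. In every run, at most $KG$ positions have rank below $K$. By future masking, the law of the rank of $t$ depends only on $w_{\le t}$.

**Lemma 10.** *Suppose all layers are stable. For all $k\ge0$ and $\varepsilon>0$ there is $K$ such that, for all $u,v\in\Sigma^*$ with $|v|\le k$ and all $a\in\Sigma$,*
$$|p(uav)-p(uv)|\le\varepsilon+\Pr[\text{position }|u|+1\text{ of }uav\text{ has rank}<K].$$

*Proof.* Choose $K$ to witness the stability of every layer with parameters $k$ and $\varepsilon'=\varepsilon/(L(k+1))$. By future masking, a run can be generated one position at a time.

Couple the runs on $uav$ and $uv$ by using the same draws on $u$. Then generate position $|u|+1$ of the first run, and suppose its rank is at least $K$. Final representations determine all earlier ones. So at every layer, the representation at this position occurs at least $K$ times within $u$.

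At most $L(k+1)$ draws remain in each run, namely those for $v\,\mathrm{EOS}$. As long as they have agreed so far, the next two have laws $\lambda(x\alpha y,q)$ and $\lambda(xy,q)$, where $|y|\le k$ and $\alpha$ occurs at least $K$ times in $x$. We can couple them to differ with probability at most $\varepsilon'$. Hence the final representations of EOS differ with conditional probability at most $\varepsilon$. ∎

### C.3 Stable Transformers as Partially Ordered Automata

*Proof of Thm. 4(1).* Let the transformer recognize $\mathbb L$ with gap $g$. Let $K(k)$ be given by Lemma 10 for $\varepsilon=g/2$. We may take $K(k)$ to be a nondecreasing sequence of positive integers. It may grow arbitrarily fast, so we average over several scales.

**Step 1: $\mathbb L$ is regular.** Let $v$ be a shortest suffix that distinguishes $u$ and $u'$. Index its letters from the right by $k=0,\dots,|v|-1$, so that letter $k$ is followed by $k$ letters. In a run on $uv$ or $u'v$, call $k$ **rare** if its position has rank below $K(k)$.

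By minimality, deleting letter $k$ changes the membership of $uv$ or of $u'v$. It thus changes one of the two acceptance probabilities by at least $g$. By Lemma 10,
$$\Pr\nolimits_{uv}[k\text{ is rare}]+\Pr\nolimits_{u'v}[k\text{ is rare}]\ge g/2.\tag{1}$$

Put $c=\lceil 8G/g\rceil$, and define
$$n_0=0,\qquad n_{i+1}=n_i+cK(n_i),\qquad I_i=\{n_i,\dots,n_{i+1}-1\}.$$
Suppose $|v|\ge n_r$. Fix one run and a final representation $\gamma$ that occurs at some rare index. Let $k_\gamma$ be the least rare index carrying $\gamma$. All other such indices lie to its left in the string, so there are fewer than $K(k_\gamma)$ of them. The fraction of indices in $I_i$ that are rare and carry $\gamma$ is therefore

- zero if $k_\gamma\ge n_{i+1}$;
- at most $K(n_i)/|I_i|=1/c$ if $k_\gamma<n_i$;
- at most $1$ for the single $i$ with $k_\gamma\in I_i$.

Summing over $\gamma$ and $i<r$ shows that, in every run,
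$$\sum_{i<r}\frac{|\{k\in I_i: k\text{ is rare}\}|}{|I_i|}\le G\Big(1+\frac rc\Big).$$
Take expectations for both strings, add them, and apply (1):
$$\frac{rg}2\le2G\Big(1+\frac rc\Big)\le2G+\frac{rg}4.$$
Thus $r\le8G/g\le c$, and so $|v|<n_{c+1}$. This bound does not depend on $u$ or $u'$, so $\mathbb L$ is regular by (B1).

**Step 2: the minimal DFA is partially ordered.** Otherwise there are a state $q$, a letter $a$ and a string $z$ with $q\cdot a\ne q$ and $q\cdot az=q$. Let $u$ lead to $q$, and let $v$ distinguish $u$ and $ua$. For every $j$, exactly one of $u(az)^jav$ and $u(az)^jv$ is in $\mathbb L$.

Put $K=K(|v|)$. By Lemma 10, each of the $N$ displayed copies of $a$ in $u(az)^N$ has rank below $K$ with probability at least $g/2$. Hence $Ng/2\le KG$ for all $N$, a contradiction. Now (B2) gives $\mathbb L\in\mathbf{LTL}[\Diamond^-]$. ∎

### C.4 Formulas as Transformers

*Proof of Thm. 4(2).* Say that a transformer **computes** $\psi$ if, in every run, the truth value of $\psi$ at each position is a fixed function of the representation there. The input computes the atoms. Boolean combinations need no new layer, and adding a layer preserves everything already computed.

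Suppose $\psi$ is computed. Add a layer that scores a key $1$ if it satisfies $\psi$ and $0$ otherwise. However ties are broken, this layer returns a key satisfying $\psi$ exactly when $\Diamond^-\psi$ holds. The claim follows by induction on the formula. ∎

*Proof of Cor. 5.* The exact attention output is linear in $\nu(x,q)$. The law of a stochastically rounded vector is continuous in that vector, also if a continuous position-wise network is applied before rounding. Sampling a position corresponds to $R_q=\mathrm{id}$. All these layers are thus smooth, and Lemma 3 and Thm. 4(1) give the upper bound.

For the lower bound, use the preceding construction with the truth value of $\psi$ as the value, and with output $0$ on the empty context. The average is exactly $0$ or $1$, so rounding leaves it unchanged. ∎

*Proof of Prop. 6.* Let $\mu$ be stable, and take $K$ from Lemma 10 for $k=0$ and $\varepsilon=g/2$. Each $g$-jump has rank below $K$ with probability at least $g/2$. So there are at most $2KG/g$ of them.

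Conversely, assume the jumps are bounded. Consider the one-layer $\mu$-UHAT with constant score that accepts when EOS reads $a$. For a set $A$ of positive integers, take the infinite string with $a$ on $A$ and $b$ elsewhere. Its prefix of length $m$ is accepted with probability $\mu_m(A)$. Hence $(\mu_{m+1}-\mu_m)(A)\to0$ for every $A$.

The sequence $\mu_{m+1}-\mu_m$ is bounded in $\ell^1$, and indicator functions span a dense subspace of $\ell^\infty$. So the sequence tends to zero weakly, and by (B5) in norm. ∎

## D Proof of the Deterministic Classification

We prove Thm. 7.

**Parts 1 and 2.** Define the following using only $\Diamond^-$:
$$N_0(\psi)=\top,\qquad N_{k+1}(\psi)=\Diamond^-(\psi\wedge N_k(\psi)),\qquad E_k(\psi)=N_k(\psi)\wedge\neg N_{k+1}(\psi),$$
$$\mathsf{First}_c(\psi,\chi)=\Diamond^-(\psi\wedge\chi\wedge E_{c-1}(\psi)).$$
Here $N_k$ and $E_k$ say that at least $k$ and exactly $k$ earlier positions satisfy $\psi$. Let $\mathsf{Sel}_f(\psi,\chi)$ say that the number $m$ of earlier $\psi$-positions is positive and the $f(m)$-th of them satisfies $\chi$.

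We claim that $\mathcal C(f)=\mathbf{LTL}[\Diamond^-,\mathsf{Sel}_f]$. The layer from App. C.4 computes $\mathsf{Sel}_f(\psi,\chi)$, by testing whether the returned key satisfies $\psi\wedge\chi$.

Conversely, suppose formulas $\varphi_\gamma$ describe the representations entering a layer. For the first layer these are the atoms and $\varphi_{\rm EOS}=\bigwedge_a\neg\pi_a$. Given $q$ and $\gamma$, let $\varphi_>$ and $\varphi_=$ be the disjunctions of the $\varphi_{\gamma'}$ whose score against $q$ is, respectively, greater than and equal to that of $\gamma$. The new representation is $(q,\gamma)$ exactly where
$$\varphi_q\wedge\neg\Diamond^-\varphi_>\wedge\mathsf{Sel}_f(\varphi_=,\varphi_\gamma)$$
holds. It is $(q,\bot)$ exactly where $\varphi_q\wedge\neg\Diamond^-\top$ holds. Induction on the layers proves the claim.

Now omit the arguments $\psi,\chi$. If $f(m)=c$ for all $m\ge m_0$, then
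$$\mathsf{Sel}_f=(N_{m_0}\wedge\mathsf{First}_c)\vee\bigvee_{1\le m<m_0}(E_m\wedge\mathsf{First}_{f(m)}),$$
which proves Part 1. If $f(m)=m+1-c$ for all $m\ge m_0$, the same identity holds with $N_{m_0}\wedge\mathsf{Last}_c$ as the first disjunct. In that case we also have
$$\mathsf{Last}_c=(N_{m_0}\wedge\mathsf{Sel}_f)\vee\bigvee_{c\le m<m_0}(E_m\wedge\mathsf{First}_{m+1-c}),$$
which proves Part 2.

**Parts 3 and 4.** One layer with constant score recognizes
$$\mathbb L_f=\{w\in\{a,b\}^+:w_{f(|w|)}=a\}.$$
This language contains exactly one string $b^iab^j$ of each positive length. Suppose it is regular. Then $b^N$ and $b^{N+P}$ are syntactically equivalent for some $N,P\ge1$. If it is star-free, we can take $P=1$ by (B3).

Let $b^iab^j\in\mathbb L_f$ have length $m>2N$, so at least one of $i,j$ is at least $N$. They cannot both be, since $\mathbb L_f$ would then contain both $b^{i+P}ab^j$ and $b^iab^{j+P}$. This leaves two cases.

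- If $i<N\le j$, pumping the right block gives $\sigma(m+P)=i+1=\sigma(m)$.
- If $j<N\le i$, pumping the left block gives $\sigma(m+P)=-j-1=\sigma(m)$.

So $\sigma$ is eventually periodic. If $\mathbb L_f$ is star-free, $\sigma$ is eventually constant, which is the case of Part 1 or Part 2. This proves Part 3 and one direction of Part 4.

For the other direction, let $\sigma$ be eventually periodic, with $|\sigma|\le c$. A layer is then computed by a left-to-right finite transducer. For every $S\subseteq\Gamma$, consider the subsequence of the context formed by the symbols in $S$. The transducer stores its first $c$ and last $c$ entries, and its length up to a threshold and modulo the period. Composing these transducers shows that the language is regular.

**Part 5.** Clearly $\mathcal C_0\subseteq\mathcal C_c$. The identity $\mathsf{Last}_{c+d}(\psi,\chi)=\mathsf{Last}_c(\psi,\mathsf{Last}_d(\psi,\chi))$ gives the other inclusions.

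Suppose $d$ is not a multiple of $c$, so $d\ge1$. We show that the language $\mathbb D=\{a,b\}^*a\{a,b\}^{d-1}$, defined by $\mathsf{Last}_d(\top,\pi_a)$, is not in $\mathcal C_c$.

If $c=0$, note that membership in $\mathbb D$ changes infinitely often along the prefixes of $abab\cdots$. A partially ordered DFA changes state only finitely often, so (B2) applies.

If $c\ge1$, consider a UHAT with the rule $f(m)=\max(1,m+1-c)$ and the infinite string $z=a^cb^ca^cb^c\cdots$. At a given layer, let $x_t$ be the representation at position $t$, and let $e_t$ be that of EOS on input $z_{<t}$. We claim that for large $t$, both depend only on the letter $z_t$.

This is true of the input. Suppose it holds at some layer, and let $\alpha,\beta$ be the two eventual values of $x_t$. For large $t$, the set of symbols in $x_{<t}$ is constant. So each query $q$ has a fixed set $S_q$ of symbols of maximal score. For large $t$:

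- If $S_q$ contains neither $\alpha$ nor $\beta$, the list of ties is constant, and so is the answer.
- If $S_q$ contains exactly one of them, the last $c$ ties all carry that symbol, and it is the answer.
- If $S_q$ contains both, the answer is $x_{t-c}$. It depends only on $z_{t-c}$, which is the letter other than $z_t$.

The answer thus depends only on $q$ and $z_t$, which proves the claim for the next layer.

For large $t$, acceptance of $z_{<t}$ is therefore constant as $t$ ranges over a block of $c$ equal letters. But $z_{<t}\in\mathbb D$ exactly when $z_{t-d}=a$. Since $c$ does not divide $d$, the positions $t-d$ meet two adjacent blocks. So the UHAT does not recognize $\mathbb D$, and $\mathbb D\notin\mathcal C_c$ by Part 2. ∎

## E Proofs for Bidirectional Attention

Lemma 10 is no longer available, since a deleted symbol can affect unboundedly many draws. We instead delete a random symbol and show that the resulting differences stay thinly spread.

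### E.1 Deleting a Random Symbol

Write $w-s$ for $w$ with position $s$ deleted.

**Lemma 11.** *For every bidirectional UHAT with uniform tiebreaking, every string $w$, and every nonempty set $S$ of positions of $w$,*
$$\Big|p(w)-\frac1{|S|}\sum_{s\in S}p(w-s)\Big|\le90\,GL\,|S|^{-2^{-L}}.$$

*Proof.* Draw $s$ uniformly from $S$. Represent the run on $w-s$ by putting a blank at position $s$. The blank is ignored by all queries and stays blank at every layer. Both runs then have positions $1,\dots,n$, where $n=|w|+1$.

We couple the runs layer by layer. Let $X$ and $X'$ be the current strings of representations for $w$ and $w-s$. Let $D=\{t:X_t\ne X'_t\}$. Note that $s\in D$ and that $X'$ determines $s$.

Let $E$ be an event determined by the draws made so far. Call the coupling **$\varepsilon$-spread on $E$** if, for every set $A$ of positions,
$$\Pr[E,\ A\subseteq D\mid X]\le\varepsilon^{|A|}
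\quad\text{and}\quad
\Pr[E,\ A\subseteq D\setminus\{s\}\mid X']\le\varepsilon^{|A|}.\tag2$$
At the input, (2) holds with $E$ the sure event and $\varepsilon=1/|S|$.

Assume (2), and suppose $\eta=\sqrt\varepsilon\le1/6$. We extend the coupling by one layer so that it is $3\eta$-spread on an event $E'\subseteq E$ with $\Pr[E\setminus E']\le24G\eta$.

**Step 1: differences are sparse in every context.** Let $E'$ be the event that $E$ holds together with the following condition. For every non-blank symbol $\gamma$, every prefix or suffix $I$ of $\{1,\dots,n\}$, and each $Z\in\{X,X'\}$, at most an $\eta$ fraction of $\{t\in I:Z_t=\gamma\}$ lies in $D$.

Fix $\gamma$, one of the two strings $Z$, and one of its two ends. Condition on $Z$, and list its $\gamma$-positions starting from that end. If $Z=X'$, the list omits $s$. Suppose the first $r$ entries contain $k>\eta r$ elements of $D$. Then $k\ge1$, and some $k$-element subset of the first $\lfloor k/\eta\rfloor$ entries lies in $D$. By (2), the probability that this happens for some $r$ and that $E$ holds is at most
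$$\sum_{k\ge1}\binom{\lfloor k/\eta\rfloor}{k}\varepsilon^k\le\sum_{k\ge1}\Big(\frac{e\varepsilon}{\eta}\Big)^k=\sum_{k\ge1}(e\eta)^k\le6\eta.$$
There are at most $4G$ choices of symbol, string and end. Hence $\Pr[E\setminus E']\le24G\eta$.

**Step 2: the next draws have nearly equal laws.** Every context is a prefix or a suffix. Let $m_\gamma$ and $m'_\gamma$ count the occurrences of $\gamma$ in the two contexts of a position $t\notin D$. On $E'$,
$$m'_\gamma\ge(1-\eta)m_\gamma\quad\text{and}\quad m_\gamma\ge(1-\eta)m'_\gamma.$$
The two contexts thus contain the same symbols. The queries are equal, so the same symbols have maximal score. Uniform tiebreaking returns each such symbol with probability proportional to its count. The laws $\nu_t,\nu'_t$ of the two draws therefore satisfy, pointwise,
$$\nu'_t\ge(1-\eta)^2\nu_t\ge(1-2\eta)\nu_t,\qquad\nu_t\ge(1-2\eta)\nu'_t.\tag3$$
This also holds if both contexts are empty.

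**Step 3: the differences remain spread.** Let $H$ denote everything drawn so far, including $s$. Given $H$, draw the pairs of answers $(Y_t,Y'_t)$ independently over $t$. At $t=s$, the answer $Y'_t$ is blank. Elsewhere use a maximal coupling, so that $Y_t=Y'_t=\gamma$ with probability $\min(\nu_t(\gamma),\nu'_t(\gamma))$. The new strings are $(X,Y)$ and $(X',Y')$, and they differ on $D^+=D\cup\{t:Y_t\ne Y'_t\}$.

We use two properties of this coupling.

- The law of $Y$ given $H$ depends only on $X$. So the law of $H$ given $(X,Y)$ equals its law given $X$.
- Given $H$ and $Y$, the events $Y'_t\ne Y_t$ are independent. By (3), each has probability at most $2\eta$ when $E'$ holds and $t\notin D$.

Splitting according to $A\cap D$, we obtain
$$\begin{aligned}
\Pr[E',\ A\subseteq D^+\mid X,Y]
&\le\sum_{A_1\subseteq A}\Pr[E',\ A\cap D=A_1\mid X]\,(2\eta)^{|A\setminus A_1|}\\
&\le(\varepsilon+2\eta)^{|A|}\le(3\eta)^{|A|}.
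\end{aligned}$$
For the second inequality of (2), condition on $(X',Y')$, which fixes $s$. If $s\in A$, the probability is zero. Otherwise the same calculation applies with the two runs exchanged.

**Conclusion.** Put $\delta=|S|^{-2^{-L}}$. The lemma is trivial if $\delta>1/18$, so assume $\delta\le1/18$. The recursion $\varepsilon_0=1/|S|$, $\varepsilon_{\ell+1}=3\sqrt{\varepsilon_\ell}$ gives $\varepsilon_\ell\le9|S|^{-2^{-\ell}}$. Thus $\sqrt{\varepsilon_\ell}\le3\delta\le1/6$ for $\ell<L$, and all $L$ extensions apply.

The final event fails with probability at most $72GL\delta$. By (2) with $A=\{n\}$, the probability that it holds and the runs differ at EOS is at most $9\delta$. The sum is at most $90GL\delta$. ∎

### E.2 From Deletions to Logic

Call a position $s$ of $w$ **sensitive** for $\mathbb L$ if exactly one of $w$ and $w-s$ is in $\mathbb L$. The next lemma is elementary and may be folklore.

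**Lemma 12.** *If every string has at most $B$ sensitive positions, then $\mathbb L\in\mathbf{LTL}[\Diamond^-,\Diamond^+]$.*

*Proof.* Let $v$ be a shortest suffix distinguishing $u$ and $u'$. Each of its letters is sensitive in $uv$ or in $u'v$, so $|v|\le2B$. By (B1), $\mathbb L$ is regular.

Write $\equiv$ for the syntactic congruence, and let $w\equiv ww$. We show that $wyw\equiv w$ for every subsequence $y$ of $w$. This holds for $y=w$. Suppose it holds for $y$, and let $y'$ be $y$ with one letter deleted.

For any $u$ and $v$, the string $u(wyw)^{B+1}v$ contains $B+1$ copies of that letter, one in each factor. One of them is not sensitive. So for some $i$,
$$u(wyw)^{B+1}v\in\mathbb L\iff u(wyw)^i(wy'w)(wyw)^{B-i}v\in\mathbb L.$$
The left string is congruent to $uwv$, and the right one to $uwy'wv$. Since $u$ and $v$ were arbitrary, $wy'w\equiv w$.

Given strings $x,y,z$, take $w$ to be a positive power of $xyz$ with $w\equiv ww$. Then $y$ is a subsequence of $w$, and we obtain the identity in (B4). ∎

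*Proof of Thm. 8.* Let $\mathbb L$ be recognized with gap $g$. Suppose the set $S$ of sensitive positions of $w$ is nonempty. The differences $p(w)-p(w-s)$ for $s\in S$ all have the same sign, and each has absolute value at least $g$. Lemma 11 gives $|S|\le(90GL/g)^{2^L}$, and Lemma 12 gives the upper bound.

For the lower bound, use the construction of App. C.4. To compute $\Diamond^+\psi$, attend to later positions and score by $\psi\wedge\bigvee_a\pi_a$. ∎

*Proof of Prop. 9.* For odd $m$, let $\mu_m$ choose the first tie. For even $m$, let it choose the second with probability $m^{-1/2}$ and the first otherwise. This rule is stable.

As in App. C.4, compute the formula $E_1(\top)$ from App. D, which marks position $2$. Then apply an unmasked layer with constant score, so that each of the $n=|w|+1$ queries has $n$ ties. With one more layer, accept if some query selected position $2$.

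If $n$ is odd, the acceptance probability is $0$. If $n$ is even, it is
$$1-(1-n^{-1/2})^n\ge1-e^{-\sqrt2}>3/4.$$
So the transformer recognizes the strings of odd length. ∎
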